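# The limits of correction factors for semi-supervised feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract** How much extra data makes up for missing labels? For one test of independence with a small effect, Sechidis and Brown (2018) answer with a constant, the *correction factor*. We determine how far this answer extends to choosing among $D$ options, such as $D$ features. We consider binary labels with known class-dependent labelling rates bounded away from one. We assume that $p(y=1|\mathbf x)$ stays within $\gamma$ of the known class prior, and away from 0 and 1. With $\rho>1$ times the corrected sample size, every supervised selector can be imitated up to total variation error $O(\gamma\ln D/\ln\rho)$. For positive-unlabelled data we prove a matching worst-case lower bound, capped at a constant, when $2\le\rho\le cD$ for a constant $c$ and the supervised sample has size at least $D\ln D$. It holds for every algorithm, on the task of naming one relevant feature. Hence, for fixed $\gamma$ and a small fixed error, the price of missing negative labels is polynomial in the number of features.

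**Keywords** Semi-supervised · Positive unlabelled · Feature selection · Lower bounds

## 1 Introduction

When labels are scarce, an attractive way to select features is to fill in the missing ones with a fixed class and run a supervised method. Sechidis and Brown (2018) analyse these *surrogate* labels. For small effects, they show that a surrogate $G$-test on $N/\kappa$ examples has the power of the supervised test on $N$ examples. The factor $\kappa$ depends only on the class prior and the labelling rates. They then carry their comparisons from testing over to ranking, on the grounds that more powerful tests give more accurate estimators.

The strongest possible version of this programme would say that $N/\kappa$ partially labelled examples can do *whatever* a feature selector does with $N$ labelled ones. We ask how much of that statement is true.

Q1. Imitation: “*Given a supervised selector, can some semi-supervised procedure reproduce its behaviour at the corrected sample size?*”

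Q2. Price: “*When none can, how much more data is needed?*”

Both answers depend on a quantity that is absent from the correction factor, the number $D$ of outputs among which the selector chooses.

### 1.1 Summary of results

Let $M=\rho N/\kappa$ be the size of the semi-supervised sample, and suppose that $|p(y=1|\mathbf x)-p(y=1)|\le\gamma$. Section 2 gives the remaining assumptions and defines $\kappa$. For positive-unlabelled (PU) data it is exactly the factor of Sechidis and Brown.

#### Results on imitating a supervised selector

Section 3 allows any number of categorical features, with any dependence among them.

- For $\rho>1$, every selector with $D$ outputs can be imitated with error $O(\gamma\ln D/\ln\rho)$.
- For any fixed error, $\rho=O(D)$ is enough.

#### Results on naming a relevant feature

Section 4 constructs distributions with $D$ sparse binary features. Suppose that $N\ge D\ln D$.

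- For PU data and $2\le\rho\le cD$, every algorithm falls behind a simple supervised rule. The worst-case error is
$$\Theta\left(\min\left\{1,\ \frac{\gamma\ln D}{\ln\rho}\right\}\right).$$
- Let $D\to\infty$ and $\gamma\to0$, with $N\gamma^2\ge1$ and with the prior and labelling rates fixed. If $\gamma\ln D\to0$, the threshold on $M/N$ for vanishing error is exactly $1/\kappa$. If $\gamma\ln D$ stays bounded below, it is the reciprocal of the *smaller* labelling rate, which is infinite for PU data.

Section 6 illustrates the effect on a distribution with strong dependence. For large $D$, ranking by mutual information finds a relevant feature with probability above $0.84$ from 200 labelled examples. The corrected sample size is 2200, yet every PU algorithm needs at least $8D$ examples to reach $0.8$.

## 2 Background

### 2.1 Semi-supervised data

Examples $(\mathbf X,Y)$ are drawn independently from a distribution $P$ on $\mathcal X\times\{0,1\}$, with $\mathcal X$ finite. Write $\pi=p(y=1)$ and $\eta_P(\mathbf x)=p(y=1|\mathbf x)$.

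We use the single-training-set scenario (Elkan and Noto 2008) with class-dependent missingness, called MAR-C. Independently of the features and of other examples, a positive example keeps its label with probability $s$, and a negative example with probability $r$. We observe $\mathbf X$ and $\tilde Y\in\{0,1,?\}$. Renaming the classes if necessary, we take $r\le s$. The case $r=0$ is PU data, and $r=s$ is missingness completely at random (MCAR).

Throughout, $\beta\in(0,1/2]$ is a constant and
$$\beta\le\pi\le1-\beta,\qquad 0<s\le1-\beta,\qquad 0<\gamma\le\beta/2 .$$
All procedures may know $\pi,r,s$ and $\gamma$. Our lower bounds therefore hold under exact prior knowledge.

### 2.2 Correction factors for testing

The surrogates $\tilde Y_0$ and $\tilde Y_1$ replace each missing label by 0 and by 1, respectively. Their factors (Sechidis et al. 2014; Sechidis and Brown 2018, Theorem 4) are
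$$\kappa_{\tilde Y_0}=\frac{(1-\pi)s}{1-\pi s},\qquad \kappa_{\tilde Y_1}=\frac{\pi r}{1-(1-\pi)r}.$$
Each is the squared correlation of the surrogate with $Y$. The function of $\tilde Y$ most correlated with $Y$ is $\mathbb E[Y|\tilde Y]$. When $Y\sim\mathrm{Bernoulli}(\theta)$, its squared correlation is
$$\kappa(\theta)=\frac{\operatorname{Var}\mathbb E[Y|\tilde Y]}{\operatorname{Var}Y}=\frac{\theta(1-s)\,r+(1-\theta)(1-r)\,s}{\theta(1-s)+(1-\theta)(1-r)}. \tag{1}$$
We put $\kappa=\kappa(\pi)$. Bounding the two terms of (1) separately gives $\kappa\le\kappa_{\tilde Y_0}+\kappa_{\tilde Y_1}$, so
$$\beta s\le\max(\kappa_{\tilde Y_0},\kappa_{\tilde Y_1})\le\kappa\le\kappa_{\tilde Y_0}+\kappa_{\tilde Y_1}. \tag{2}$$
Thus $\kappa$ is within a factor of two of the better surrogate's factor, and equals $\kappa_{\tilde Y_0}$ for PU data.

### 2.3 Comparing selectors and related work

Comparing data sources by the decisions they support goes back to Blackwell (1953) and Le Cam (1964). Our measure of error is a form of the deficiency for problems with $D$ decisions (Torgersen 1991). Mu et al. (2021) compare large samples from experiments with two states. Axelrod et al. (2022) and Lou et al. (2024) transform one whole dataset into another. Here only the selector's output has to be reproduced, and the bounds do not depend on $|\mathcal X|$.

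For PU classification, Niu et al. (2016) compare risk bounds with supervised ones, and Mansouri and Ben-David (2025) bound the sample complexity. Azar and Nadler (2024) show that unlabelled data can help feature selection in a Gaussian model. To our knowledge, no earlier work determines how the cost of missing labels depends on the number of candidates.

Our upper bound combines three known ideas:

- Polyanskiy and Wu (2017) compare a channel with an erasure channel one coordinate at a time, for mutual information.
- Chatterjee (2005) and Chernozhukov et al. (2013) smooth a maximum inside a replacement argument.
- Bach (2010) controls third derivatives by second derivatives.

## 3 Imitating selectors in semi-supervised scenarios

### 3.1 Measuring the error

**Definition 1** (*Effect size at most $\gamma$*) The class $\mathcal P$ consists of all $P$ with $p(y=1)=\pi$ and $|\eta_P(\mathbf x)-\pi|\le\gamma$ whenever $p(\mathbf x)>0$.

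A *selector* is a randomised map from datasets to $\{1,\dots,D\}$, where $D\ge2$. A test has $D=2$, choosing one of $d$ features has $D=d$, and choosing a Markov blanket has $D=2^d$. We write $\mathcal A_P$ for the distribution of the output of $\mathcal A$ under $P$.

**Definition 2** (*Imitation error*) Let
$$\delta_D(M,N)=\sup_{\mathcal X,\,\mathcal A}\ \inf_{\tilde{\mathcal A}}\ \sup_{P\in\mathcal P}\ \mathrm{TV}(\mathcal A_P,\tilde{\mathcal A}_P),$$
where $\mathcal A$ sees $N$ labelled examples and $\tilde{\mathcal A}$ sees $M$ MAR-C examples. The *oversampling* is $\rho=\kappa M/N$.

If $\delta_D(M,N)\le\varepsilon$, every probability guarantee on the output of a supervised selector transfers to semi-supervised data with a loss of at most $\varepsilon$. The error is non-increasing in $M$ and non-decreasing in $D$.

### 3.2 Imitation: labels missing at random class dependent (MAR-C)

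We first work with a prior. Draw a pair $(P,G)$ from a finitely supported distribution, where $P\in\mathcal P$ and $G\subseteq\{1,\dots,D\}$ is a set of correct outputs. For data $Z$, let $w_i(Z)=\Pr(i\in G|Z)$. The best probability of a correct output is $\mathbb E\max_i w_i(Z)$. We replace the maximum by a function whose curvature changes slowly.

**Definition 3** (*Regular function*) Let $\Lambda\ge1$. A function $\psi:[0,1]^D\to\mathbb R$ is *$\Lambda$-regular* if the following holds whenever $\|w^1-w^0\|_\infty\le2\gamma/\beta$. For $f(v)=\psi(w^0+v(w^1-w^0))$, there is $m\ge0$ such that both $f(v)-mv^2/2$ and $\Lambda mv^2/2-f(v)$ are convex on $[0,1]$.

**Lemma 1** (MAR-C: Comparison with MCAR) *Let $\psi$ be $\Lambda$-regular, and put*
$$\alpha=\frac{\kappa}{\Lambda}\cdot\frac{\beta-\gamma}{\beta+\gamma}.$$
*Let $\tilde Z$ consist of $M$ MAR-C examples, and $Z_\alpha$ of $M$ MCAR examples with labelling rate $\alpha$. For every such prior, $\mathbb E\psi(w(\tilde Z))\ge\mathbb E\psi(w(Z_\alpha))$.*

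*Proof* See Appendix B.1. □

A smoother $\psi$ gives a larger $\alpha$ but a worse approximation to the maximum. Balancing the two answers Q1.

**Theorem 1** (MAR-C: How well can a selector be imitated?) *For all $N\ge1$, $D\ge2$ and $\rho>1$,*
$$\delta_D(M,N)\le\frac{18}{\beta}\cdot\frac{\gamma\ln D}{\ln\rho}.$$
*Moreover, if $0<\varepsilon\le1$ and $\rho\ge30D/\varepsilon^3$, then $\delta_D(M,N)\le\varepsilon$.*

*Proof* See Appendix B.2. □

The first bound improves very slowly with more data, since halving it means squaring $\rho$. We now show that this cannot be avoided.

## 4 Naming a relevant feature in semi-supervised scenarios

### 4.1 A family of sparse features

Take $D$ binary features, at most one of which is active, so that $\mathbf X\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_D\}$. Choose $0<q\le1/(2D)$ and $0<b\le\beta^2\gamma$, and define $a$ by
$$\pi(1-s)\,a=(1-\pi)(1-r)\,b. \tag{3}$$
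Then $a\le b/\beta^2\le\gamma$. For $\omega\in\{0,1\}^D$, let $P_\omega$ have class prior $\pi$ and
$$p(\mathbf e_i|y=1)=q(1-a\omega_i),\qquad p(\mathbf e_i|y=0)=q(1+b\omega_i), \tag{4}$$
with the remaining mass of each class on $\mathbf 0$.

Feature $i$ is independent of $Y$ when $\omega_i=0$. When $\omega_i=1$ we call it *relevant*. All relevant features have the same positive mutual information with $Y$, so they tie at the top of the population ranking.

We draw the $\omega_i$ independently with $\Pr(\omega_i=1)=\sigma(\lambda)$, where $\sigma(x)=1/(1+e^{-x})$. A selector *succeeds* if it names a relevant feature, and success probabilities include the draw of $\omega$. Our supervised selector is the **counting rule**: return a feature that is active in the largest number of negative examples, breaking ties by index.

Let $K$ be this largest count in the supervised sample. In the semi-supervised sample, let $\tilde K$ be the corresponding count among the labelled negatives, and let $L$ be the number of labelled positives.

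**Lemma 2** (MAR-C: Evidence for relevance) *Every $P_\omega$ belongs to $\mathcal P$. Furthermore:*

1. *Every semi-supervised selector succeeds with probability at most $\mathbb E\,\sigma(\lambda+b\tilde K+2aqL)$.*
2. *The counting rule succeeds with probability at least $\mathbb E\,\sigma(\lambda+K\ln(1+b)-4bqN)$.*

*Proof* See Appendix B.3. □

Equation (3) makes the unlabelled examples uninformative about $\omega$. In PU data, relevance can then show only through a feature's *absence* from the positives, and even complete absence is weak evidence for a rare feature. A labelled sample also records *presence* among the negatives. That evidence grows with every occurrence, and among many features some will occur unusually often. A test of one fixed feature seldom benefits from such an event, whereas a selector can look for it.

### 4.2 Selection: positive-unlabelled data

**Theorem 2** (PU: Lower bound for every selector) *There is $c=c(\beta)\in(0,1/2]$ with the following property. Let $r=0$, $1\le\rho\le cD$ and $\rho N\ge D\ln D$, and put $\Gamma=\gamma\ln D/\ln(2\rho)$.*

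1. *For suitable $q,b,\lambda$, the success probability of the counting rule exceeds that of every PU selector by at least $c\min\{1,\Gamma\}$. In particular, $\delta_D(M,N)\ge c\min\{1,\Gamma\}$.*
2. *For another choice of $q,b,\lambda$, the counting rule succeeds with probability at least $1-2e^{-c\Gamma}$, and every PU selector with probability at most $e^{-c\Gamma}$.*

*Proof* See Appendix B.4. □

For $\rho\ge2$, part 1 matches Theorem 1 up to a constant depending only on $\beta$. Part 2 shows that the separation can be total. If $\gamma$ is fixed, $D\to\infty$ and $\rho=D^{o(1)}$, the supervised success probability tends to one and the PU success probability tends to zero.

### 4.3 Selection: labels from both classes

When $r>0$ there is a trivial strategy. Discard the unlabelled examples, and keep each labelled positive with probability $r/s$. What remains is an unbiased labelled sample of size $\mathrm{Bin}(M,r)$. Its factor $1/r$ is optimal in the worst case once $\gamma\ln D$ is not small.

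**Theorem 3** (MAR-C: Lower bound below the trivial factor) *Fix $\xi\in(0,1)$ and $\rho_0\ge1$. There are $c'>0$ and $D_0$, depending only on $\beta,\xi,\rho_0$, with the following property. Suppose that*
$$D\ge D_0,\qquad 1\le\rho\le\rho_0,\qquad \rho N\ge D\ln D,\qquad rM\le(1-\xi)N.$$
*Then, for suitable $q,b,\lambda$, the success probability of the counting rule exceeds that of every semi-supervised selector by at least $c'\min\{1,\gamma\ln D\}$. The same lower bound holds for $\delta_D(M,N)$.*

*Proof* See Appendix B.5. □

## 5 Application 1: Sample size determination

We can now answer Q2.

**Corollary 1** (PU: The price of a given error) *Let $r=0$, $N\ge D\ln D$ and $0<\varepsilon<c$, with $c$ from Theorem 2. Let $M_\varepsilon$ be the least $M\ge N/\kappa$ for which $\delta_D(M,N)\le\varepsilon$. Then*
$$c\min\{D^{c\gamma/\varepsilon},\,D\}\ \le\ \frac{\kappa M_\varepsilon}{N}\ \le\ 1+\min\{D^{18\gamma/(\beta\varepsilon)},\,30D/\varepsilon^3\}.$$

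*Proof* The upper bound is Theorem 1, with $M$ rounded up. For the lower bound, either $\rho>cD$, or Theorem 2 gives $c\gamma\ln D\le\varepsilon\ln(2\rho)$. □

In particular, for fixed $\gamma$ and fixed $\varepsilon\le c\gamma$, the required sample size is $\Theta(DN/\kappa)$. The next result locates the boundary of the regime in which the constant factor is right.

**Corollary 2** (MAR-C: When is the correction factor enough?) *Fix $\pi,r,s$. Consider a sequence of problems with $D\to\infty$, $\gamma\to0$, $N\ge\max\{D\ln D,\gamma^{-2}\}$ and $M/N\to R\in(0,\infty)$. Put*
$$R^*=\begin{cases}1/\kappa&\text{if }\gamma\ln D\to0,\\ 1/r&\text{if }\liminf\gamma\ln D>0,\end{cases}$$
*where $1/0=\infty$. In either case, $\delta_D(M,N)\to0$ if $R>R^*$, and $\liminf\delta_D(M,N)>0$ if $R<R^*$.*

*Proof* See Appendix B.6. □

## 6 Application 2: Ranking by mutual information

The gap also arises for a standard filter. The MIM criterion ranks features by empirical mutual information with the label (Brown et al. 2012). To obtain simple numbers we use (4) with strong effects, outside the range of Definition 1:
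$$\pi=0.9,\quad s=0.5,\quad r=0,\quad a=1,\quad b=4.5,\quad q=\frac1{6D},\quad\lambda=0.$$
These values satisfy (3) and give $\kappa=1/11$.

**Proposition 1** (PU: MIM against every selector) *For all sufficiently large $D$, the top feature of MIM on 200 labelled examples is relevant with probability above $0.84$. For every $D$, every selector on $M$ PU examples succeeds with probability at most $\frac12+\frac{3M}{80D}$.*

*Proof* See Appendix B.7. □

With a million features, the corrected sample of 2200 examples gives a success probability below $0.5001$, whichever surrogate or inference procedure is used. This is compatible with the power analysis of Sechidis and Brown, which concerns one test in a large sample.

## 7 Conclusions and future work

### 7.1 Summary of contributions

Under the assumptions of Sects. 2 and 3, we obtained the following results.

1. The correction factor extends from the $G$-test to every selector for which $\gamma\ln D$ is small (Theorem 1).
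2. For large samples this condition is necessary in the worst case, unless the labels are MCAR (Corollary 2).
3. For PU data with $2\le\rho\le cD$ and $\rho N\ge D\ln D$, the worst-case error has order $\min\{1,\gamma\ln D/\ln\rho\}$ (Theorems 1 and 2).

### 7.2 Future work

**Efficient imitation** Theorem 1 obtains its selector from a minimax theorem. It does not show that this selector is efficient, or that a surrogate label achieves the bound.

**Exact exponents** Corollary 1 determines the exponent of $D$ up to a constant factor. The exact exponent remains open, as does the cost of not knowing the class prior.

## A Standard facts

**(F1)** (Sion 1958) For a function that is continuous and affine in each of two arguments ranging over convex sets, one of them compact, infimum and supremum may be exchanged.

**(F2)** (Mallows 1968) Multinomial counts satisfy $\Pr(n_i<k\text{ for all }i\le D)\le\prod_{i\le D}\Pr(n_i<k)$.

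**(F3)** If $U$ is binomial with mean $\mu$, then $\mathbb Ee^{hU}\le\exp(\mu(e^h-1))$ for all real $h$. If $U\sim\mathrm{Bin}(N,p)$ with $p\le1/2$ and $1\le k\le N$, then $\Pr(U\ge k)\ge\binom Nk p^ke^{-2Np}$. Also $\binom Nk\ge(N/k)^k$ and $k!\le e\sqrt k\,(k/e)^k$.

**(F4)** The function $\sigma$ is $1/4$-Lipschitz and satisfies $\sigma(x)=1-\sigma(-x)\le e^x$. For $x\ge0$,
$$\frac12+\frac x4-\frac{x^3}{48}\le\sigma(x)\le\frac12+\frac x4.$$

**(F5)** (Nesterov 2005) The function $w\mapsto\max_p\{\langle p,w\rangle-\frac\tau2\|p\|_2^2\}$, with $p$ ranging over probability vectors, is convex and has a $(1/\tau)$-Lipschitz gradient in the Euclidean norm.

## B Proofs

### B.1 Lemma 1

Suppose that $|\theta-\pi|\le\gamma$. Then $\theta/\pi$ and $(1-\theta)/(1-\pi)$ both lie in $[1-\gamma/\beta,1+\gamma/\beta]$. By (1),
$$\kappa(\theta)\ge\kappa\,\frac{\beta-\gamma}{\beta+\gamma}=\alpha\Lambda. \tag{5}$$

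We change the labelling mechanism from MAR-C to MCAR one example at a time, and show that $\mathbb E\psi(w)$ never increases. Let $(\mathbf X,Y)$ be the example being changed. Condition on $Z$, which consists of $\mathbf X$ and everything observed about the other examples.

Given $(P,G,Z)$, the label $Y$ is Bernoulli with mean $\eta_P(\mathbf X)$. Hence $\theta=\Pr(Y=1|Z)$ is within $\gamma$ of $\pi$, and $\theta(1-\theta)\ge\beta/4$. Put $w_i^y=\Pr(i\in G|Z,Y=y)$. By the Cauchy–Schwarz inequality,
$$|w_i^1-w_i^0|=\frac{|\operatorname{Cov}(\mathbb I[i\in G],\eta_P(\mathbf X)\mid Z)|}{\theta(1-\theta)}\le\frac{\gamma/2}{\beta/4}=\frac{2\gamma}\beta .$$
Let $f$ and $m$ be as in Definition 3.

Under either mechanism, the observed label is independent of $(P,G,Z)$ given $Y$. Under MAR-C the posterior vector is therefore $w^0+T(w^1-w^0)$, where $T=\mathbb E[Y|Z,\tilde Y]$. Given $Z$, the variable $T$ has mean $\theta$ and variance $\kappa(\theta)\theta(1-\theta)$. Jensen's inequality for the two convex functions in Definition 3 gives
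$$\mathbb E[f(T)|Z]-f(\theta)\ge\frac m2\kappa(\theta)\theta(1-\theta),\qquad \mathbb E[f(Y)|Z]-f(\theta)\le\frac{\Lambda m}2\theta(1-\theta).$$
Together with (5), these imply
$$\mathbb E[f(T)|Z]\ge\alpha\,\mathbb E[f(Y)|Z]+(1-\alpha)f(\theta).$$
The right side is the conditional expectation of $\psi(w)$ when this example is MCAR. Averaging over $Z$ and repeating for all $M$ examples proves the lemma. □

### B.2 Theorem 1

**Reduction to priors.** Write $V(Z)=\mathbb E\max_iw_i(Z)$, and let $Z^*$ consist of $N$ labelled examples. We have
$$\mathrm{TV}(\mathcal A_P,\tilde{\mathcal A}_P)=\max_G\{\mathcal A_P(G)-\tilde{\mathcal A}_P(G)\}.$$
The selectors $\tilde{\mathcal A}$ form a compact convex set. Apply (F1), with $\mu$ ranging over finitely supported priors on $(P,G)$:
$$\inf_{\tilde{\mathcal A}}\sup_P\mathrm{TV}(\mathcal A_P,\tilde{\mathcal A}_P)=\sup_\mu\inf_{\tilde{\mathcal A}}\mathbb E_\mu[\mathcal A_P(G)-\tilde{\mathcal A}_P(G)]\le\sup_\mu\{V(Z^*)-V(\tilde Z)\}.$$

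Suppose that $\psi$ is $\Lambda$-regular and that $\psi(w)-\max_iw_i$ takes values in an interval of length $\Delta$. Lemma 1 then gives $V(\tilde Z)\ge V(Z_\alpha)-\Delta$.

**From MCAR data to labelled data.** Let $U\sim\mathrm{Bin}(M,\alpha)$ count the labels in $Z_\alpha$. Since $M\ge N$, we can take $N$ examples from $Z_\alpha$, labelled ones first. This choice is independent of their values. Fill in the $(N-U)_+$ missing labels with independent Bernoulli($\pi$) draws. Each draw can be coupled to the true label with error probability at most $\gamma$. Thus $V(Z_\alpha)\ge V(Z^*)-\gamma\,\mathbb E(N-U)_+$, and
$$\delta_D(M,N)\le\Delta+\gamma\,\mathbb E(N-U)_+. \tag{6}$$

Put $z=\alpha M/N$, and suppose that $z>1$. Use $x_+\le e^{hx}/(eh)$ with $h=\ln z$, followed by (F3), to get
$$\mathbb E(N-U)_+\le\frac{e^{N(\ln z+1-z)}}{e\ln z}\le\frac1{e\ln z}. \tag{7}$$
If $z\ge2$, Chebyshev's inequality also gives
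$$\mathbb E(N-U)_+\le N\Pr(U<N)\le\frac z{(z-1)^2}\le\frac4z. \tag{8}$$

**First bound.** We may assume that $\ln\rho\ge12\gamma/\beta$, since otherwise the claimed bound exceeds one. Take
$$\psi(w)=\frac1B\ln\sum_ie^{Bw_i},\qquad B=\frac{\beta\ln\rho}{16\gamma},$$
for which $\Delta=(\ln D)/B$.

Let $u=w^1-w^0$, and draw an index $I$ with probability proportional to $e^{B(w_i^0+vu_i)}$. Then
$$f''(v)=B\operatorname{Var}u_I,\qquad f'''(v)=B^2\,\mathbb E(u_I-\mathbb Eu_I)^3.$$
Hence $|f'''|\le2B\|u\|_\infty f''\le(4B\gamma/\beta)f''$. Taking $m=\min_{[0,1]}f''$ shows that $\psi$ is $\Lambda$-regular with $\Lambda=e^{4B\gamma/\beta}=\rho^{1/4}$.

Also $(\beta-\gamma)/(\beta+\gamma)\ge e^{-3\gamma/\beta}\ge\rho^{-1/4}$, so $z\ge\sqrt\rho$. By (6) and (7),
$$\delta_D(M,N)\le\frac{16\gamma\ln D}{\beta\ln\rho}+\frac{2\gamma}{e\ln\rho}\le\frac{18\gamma\ln D}{\beta\ln\rho}.$$

**Second bound.** Put $\tau=\varepsilon/2$. Let $\psi$ be the function in (F5) plus $\tau\|w\|_2^2/(2D)$. On $[0,1]^D$ it is within $\tau/2$ of the maximum, so we can take $\Delta=\tau$. By (F5), it is regular with
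$$m=\tau\|u\|_2^2/D,\qquad \Lambda=1+D/\tau^2\le5D/\varepsilon^2.$$
Since $(\beta-\gamma)/(\beta+\gamma)\ge1/3$, we have $z\ge\rho/(3\Lambda)\ge2/\varepsilon$. Now (6), (8) and $\gamma\le1/4$ give $\delta_D(M,N)\le\varepsilon/2+\varepsilon/2$. □

### B.3 Lemma 2

Write $|\omega|=\sum_i\omega_i$. Then
$$p(\mathbf 0|y=1)=1-Dq+aq|\omega|,\qquad p(\mathbf 0|y=0)=1-Dq-bq|\omega|.$$
Note that $q|\omega|\le1/2\le1-Dq$. So for every $\mathbf x$, the pair $(p(\mathbf x|y=1),p(\mathbf x|y=0))$ is proportional to $(1+a',1+b')$ for some $|a'|,|b'|\le\gamma$. Therefore
$$|\eta_{P_\omega}(\mathbf x)-\pi|=\frac{\pi(1-\pi)|a'-b'|}{1+\pi a'+(1-\pi)b'}\le\frac{\gamma/2}{1-\gamma}\le\gamma.$$

For the two bounds, fix $i$ and all other coordinates of $\omega$. We compute the likelihood ratio of $\omega_i=1$ against $\omega_i=0$.

**Part 1.** Each semi-supervised example contributes one factor.

| Observation | Factor |
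|---|---|
| Unlabelled, any $\mathbf x$ | $1$, by (3) |
| Labelled, $\mathbf x\notin\{\mathbf 0,\mathbf e_i\}$ | $1$ |
| Positive, $\mathbf x=\mathbf e_i$ | $1-a\le1$ |
| Positive, $\mathbf x=\mathbf 0$ | at most $1+2aq$ |
| Negative, $\mathbf x=\mathbf e_i$ | $1+b$ |
| Negative, $\mathbf x=\mathbf 0$ | at most $1$ |

The log likelihood ratio is thus at most $b\tilde K+2aqL$. This bound depends neither on $i$ nor on the other coordinates. Hence
$$\Pr(\omega_i=1|\text{data})\le\sigma(\lambda+b\tilde K+2aqL)$$
for every $i$, which proves part 1.

**Part 2.** Let $n_i$ count the supervised examples equal to $(\mathbf e_i,0)$. The counting rule depends only on $(n_1,\dots,n_D)$. These counts are multinomial with probabilities $(1-\pi)q(1+b\omega_i)$. The remaining category has probability at least $1-(1-\beta)(1+b)/2\ge1/2$. The likelihood ratio of the counts is therefore at least
$$(1+b)^{n_i}(1-2bq)^N\ge\exp\big(n_i\ln(1+b)-4bqN\big).$$
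This bound is again free of the other coordinates. The selected feature has $n_i=K$, which proves part 2. □

### B.4 Theorem 2

We begin with two inequalities that hold for any $r$ and any $\rho\ge1$. For an integer $k\ge1$ and a real $t>0$, put
$$q=\frac{k}{t(1-\pi)N},$$
and suppose that $Dq\le1/2$. We have $qN\le k/(\beta t)$ and $a\le b/\beta^2$, while (2) gives $sM\le\rho N/\beta$. Hence
$$4bqN+2aqsM\le\frac{kb}{\beta t}\Big(4+\frac{2\rho}{\beta^3}\Big)\le\frac{3\rho}{\beta^4t}\,kb. \tag{9}$$

If $kb\le1$, then (F4) and $b-b^2/2\le\ln(1+b)\le b$ give
$$\sigma(k\ln(1+b))\ge\frac12+\frac{kb}4(1-kb).$$
Take $\lambda=0$, and use Lemma 2, (F4), (9) and $\mathbb EL\le sM$. The advantage of the counting rule over any semi-supervised selector is then at least
$$\frac{kb}4\left[(1-kb)\Pr(K\ge k)-\frac{\mathbb E\tilde K}k-\frac{3\rho}{\beta^4t}\right]. \tag{10}$$
This also bounds $\delta_D(M,N)$ from below, because total variation bounds the difference in success probability under each $P_\omega$.

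**Parameters.** Now let $r=0$, so that $\tilde K=0$. Choose
$$t=\frac{30\rho}{\beta^4},\qquad k=\Big\lfloor\frac{\ln D}{\ln(et)}\Big\rfloor .$$
If $c\le\beta^4/(30e)$, then $et\le D$ and $k\ge1$. Consequently
$$k\ge\frac{\ln D}{2\ln(et)}\ge c_1\frac{\ln D}{\ln(2\rho)} \tag{11}$$
for some $c_1=c_1(\beta)>0$. The assumption $\rho N\ge D\ln D$ gives $k\le\ln D\le N$ and $Dq\le\rho/(\beta t)\le1/2$. The coefficient $3\rho/(\beta^4t)$ equals $0.1$.

Given $\omega$, each $n_i$ stochastically dominates a binomial variable with $N$ trials and mean $k/t$. By (F3),
$$\Pr(n_i\ge k|\omega)\ge t^{-k}e^{-2k/t}\ge(et)^{-k}e^{k/2}\ge e^{k/2}/D.$$
By (F2),
$$\Pr(K<k)\le\exp(-e^{k/2})\le\min\{0.2,\ e^{-k/2}\}.$$

**Part 1.** Take $\lambda=0$ and $b=\min\{\beta^2\gamma,1/(2k)\}$. The bracket in (10) is at least $0.5\cdot0.8-0.1=0.3$. By (11), $kb\ge\min\{c_1\beta^2\Gamma,1/2\}$, and the claim follows for small enough $c$.

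**Part 2.** Take $b=\beta^2\gamma$ and $\lambda=-kb/2$. Since $b\le1/16$, we have $\ln(1+b)\ge0.9b$. On the event $K\ge k$, inequality (9) shows that the argument of $\sigma$ in Lemma 2(2) is at least $0.3kb$. The counting rule therefore fails with probability at most
$$e^{-k/2}+e^{-0.3kb}\le2e^{-0.3kb}.$$

For a PU selector, note that $L\sim\mathrm{Bin}(M,\pi s)$ and $e^{2aq}-1\le4aq$. By Lemma 2(1), (F3), (F4) and (9), its success probability is at most
$$e^{-kb/2}\,\mathbb Ee^{2aqL}\le\exp(-kb/2+4aqsM)\le e^{-0.3kb}.$$
Finally, $kb\ge c_1\beta^2\Gamma$ by (11). □

### B.5 Theorem 3

Fix $t\ge32/\xi$ so large that, with $g=\xi/(4\ln t)$, we have $3\rho_0/(\beta^4t)\le g/4$. Put
$$k=\Big\lfloor\frac{\ln D}{\ln t-1+\xi/8}\Big\rfloor,\qquad b=\min\Big\{\beta^2\gamma,\frac g{4k}\Big\},\qquad\lambda=0,$$
and define $q$ as in Appendix B.4. Then $k\le\ln D$, so $k/N\le\rho_0/D$ and $Dq\le\rho_0/(\beta t)\le1/2$. Below, $o(1)$ refers to $D\to\infty$, uniformly in the other parameters once $\beta,\xi,\rho_0$ are fixed.

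**Supervised counts.** By (F3) and $\binom Nk\ge(N-k)^k/k!$,
$$D\Pr(n_i\ge k|\omega)\ge D\Big(1-\frac kN\Big)^k\frac{(e/t)^ke^{-2k/t}}{e\sqrt k}\ge\exp\Big(k\Big(\frac\xi8-\frac2t-o(1)\Big)\Big).$$
This tends to infinity. By (F2), $\Pr(K\ge k)\ge1-g/4$ for large $D$.

**Semi-supervised counts.** Given $\omega$, the number of labelled negatives at $\mathbf e_i$ is binomial. Since $b\le\xi/2$, its mean is at most
$$(1-\xi)(1+b)k/t\le e^{-\xi/2}k/t.$$
Let $h=\ln t+\xi/2$. Apply Jensen's inequality, bound the maximum of the exponentials by their sum, and use (F3):
$$e^{h\mathbb E\tilde K}\le\mathbb Ee^{h\tilde K}\le De^k.$$
Hence, for large $D$,
$$\frac{\mathbb E\tilde K}k\le\frac{\ln t+\xi/8+o(1)}{\ln t+\xi/2}\le1-g,$$
where the last step uses $\ln t\ge2$.

The bracket in (10) is now at least $(1-g/4)^2-(1-g)-g/4\ge g/4$. The advantage is therefore at least $kbg/16\ge c'\min\{1,\gamma\ln D\}$. □

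### B.6 Corollary 2

**Upper bounds.** If $\gamma\ln D\to0$ and $R>1/\kappa$, apply Theorem 1. If $R>1/r$, the strategy of Sect. 4.3 has error at most $\Pr(\mathrm{Bin}(M,r)<N)\to0$.

**Lower bound for $R<1/\kappa$.** Take one uniform feature $X\in\{-1,1\}$. Let $\eta_{P_0}(x)=\pi$ and $\eta_{P_1}(x)=\pi+x/\sqrt N$. Both distributions lie in $\mathcal P$.

Put $v=1/(\pi(1-\pi))$. The likelihood ratio of one labelled example is $1+vX(Y-\pi)/\sqrt N$. For a MAR-C example, $Y$ is replaced by $\mathbb E_{P_0}[Y|\tilde Y]$. Under $P_0$, these ratios have variances $v/N$ and $\kappa v/N$.

By the central limit theorem, the log likelihood ratios of the two samples converge in law under $P_0$ to $\mathcal N(-v/2,v)$ and $\mathcal N(-R\kappa v/2,R\kappa v)$. Total variation equals $\mathbb E_{P_0}(1-\text{likelihood ratio})_+$. Writing $\Phi$ for the standard normal distribution function, the distances between the hypotheses therefore tend to
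$$2\Phi(\sqrt v/2)-1\qquad\text{and}\qquad2\Phi(\sqrt{R\kappa v}/2)-1.$$
The first limit is strictly larger. The supervised likelihood ratio test has two outputs and attains the supervised distance. By the triangle inequality, $2\liminf\delta_D(M,N)$ is at least the difference of the two limits.

**Lower bound for $1/\kappa\le R<1/r$ when $\liminf\gamma\ln D>0$.** Choose $R'\in(R,1/r)$ and increase $M$ to $\lfloor R'N\rfloor$. This cannot increase the error, and Theorem 3 applies for all large $D$. □

### B.7 Proposition 1

The distributions are valid, since $p(\mathbf 0|y)\ge1/12$ for both classes. The proof of Lemma 2(1) uses only (3), $Dq\le1/2$ and $a\le1$. With (F4), it bounds the PU success probability by
$$\frac12+\frac{2q\pi sM}4=\frac12+\frac{3M}{80D}.$$

In the supervised sample, let $n$ be the number of negatives. Consider the event that all of the following hold:

- no feature is active twice;
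- some negative example has an active feature;
- $n\le99$.

The first condition fails with probability $O(1/D)$. Since $|\omega|/D\to1/2$ in probability, the second fails with probability tending to $(1-0.1\cdot3.25/6)^{200}<10^{-4}$. The third fails with probability at most $e^{-64}$, by Hoeffding's inequality.

On this event, a feature that is never active has score zero. A feature active once, in class $y$, has score
$$H\Big(\frac n{200}\Big)-\frac{199}{200}\,H\Big(\frac{n-\mathbb I[y=0]}{199}\Big),$$
where $H$ is the binary entropy. This score is non-negative, and strictly larger for $y=0$ because $H$ increases on $[0,1/2]$. So MIM selects a feature that is active in exactly one example, and that example is negative.

Given the data and the other coordinates of $\omega$, the likelihood ratio for the relevance of this feature is $5.5\,(1+O(1/D))$. Its posterior probability of relevance therefore tends to $11/13>0.846$, uniformly on the event. The success probability exceeds $0.84$ for large $D$. □
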